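# Pricing Initial Hints in Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic linear bandits on the unit ball, an initial hint is free: a learner can have $\tilde O(\sqrt T)$ regret to the hinted action together with the minimax regret $\tilde O(d\sqrt T)$. We ask how this depends on what the environment sees of the learner. Suppose an adversary chooses the rewards but inspects the history at most $S$ times. We show that the best worst-case regret compatible with regret $G$ to the hint is, up to logarithmic factors and a cap at $T$,
$$d\sqrt T+\operatorname{median}\Big(\frac{dT}{G},\ d\sqrt{ST},\ \frac{d^2T}{G}\Big).$$
One algorithm attains this bound without knowing $S$. Thus hints remain free against an arbitrary oblivious adversary, while polylogarithmically many inspections make them useless to every near-minimax learner. In general, the Pareto frontier consists of a piece of the stochastic frontier and a piece of the fully adaptive one, joined by a plateau.

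## 1 Introduction

A learner often starts with a recommended action, such as the configuration currently in production. It would like to lose little relative to this hint and still learn at the optimal rate when the hint is poor. In multi-armed bandits these goals conflict (Lattimore, 2015). Cutkosky, Dann, Das and Zhang (2022) discovered that they are compatible in stochastic linear bandits on the $d$-dimensional unit ball. There the regret $R_h$ to the hint and the worst-case regret $R$ trade off as $R_hR=\tilde\Theta(dT)$, so $R=\tilde O(d\sqrt T)$ can be combined with $R_h=\tilde O(\sqrt T)$.

Their algorithm draws a random perturbation of the hint, plays it repeatedly to measure the hint's quality, and abandons the hint if the measurement is bad. They stress that the perturbation must be held fixed. This design relies on the environment in two ways. The environment must not react to a perturbation that it has seen many times. It must also keep a bad hint bad, because the cost of abandoning the hint is recovered only from future rewards.

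This suggests a question. *Is the hint free because the environment does not change, or because it does not watch? If the latter, how much watching can be tolerated?*

### 1.1 Our Contributions

We allow the reward parameter to change arbitrarily in every round, and limit only the number $S$ of times that the adversary looks at the history. We determine the Pareto frontier for every $S$, up to logarithmic factors (Theorem 9).

- **Change is harmless.** Against an oblivious adversary, the entire stochastic frontier $R_hR=\tilde\Theta(dT)$ is attainable (Theorem 8). Unlike the earlier stochastic guarantee, this needs no lower bound on the norm of the parameter.
- **Watching costs a factor $d$.** Against a fully adaptive adversary, the frontier is $R_hR=\tilde\Theta(d^2T)$. Already $O(\lambda^2)$ looks force $R_h=\Omega(d\sqrt T/\lambda)$ on any learner with $R\le\lambda d\sqrt T$ (Theorem 1 and Corollary 10).
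- **The transition is abrupt.** A learner aiming for regret above $d\sqrt{ST}$ pays the stochastic price for its hint. A learner aiming below this threshold pays the fully adaptive price.

Our guarantees hold in expectation, whereas the stochastic ones hold with high probability. The upper bound carries a large power of $\log T$, which we have not optimized. The lower bounds lose only constants.

### 1.2 Related Work

#### 1.2.1 Hints and Baselines

The closest work is Cutkosky et al. (2022). We take from it the objective, the idea of a persistent random perturbation, and the principle that the hint's regret is quadratic in the component of the parameter orthogonal to the hint. Bhaskara et al. (2023) study adversarial bandits with a different kind of hint, which predicts each round's loss vector.

Doubling one's exposure after gaining on a baseline is the phased aggression method of Even-Dar et al. (2008). Müller et al. (2025) adapt it to bandit feedback for baselines of full support. Comparator-adaptive linear bandits (van der Hoeven et al., 2020; Jacobsen et al., 2026) favor the origin. These bandit baselines are interior points, around which one can explore at no expected cost. Our hint lies on the boundary, and we increase the dimension in which we learn along with the exposure.

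#### 1.2.2 Adversarial Linear Bandits

Without hints, adaptivity changes the minimax regret on the ball by at most logarithmic factors. The rate is $d\sqrt T$ with noise (Lattimore and Szepesvári, 2020; Zimmert and Lattimore, 2022) and $\sqrt{dT}$ without noise (Bubeck et al., 2012; Mayo, 2026). We keep the noisy model of Cutkosky et al. Our occasional unit-length probes follow the sampling scheme of Bubeck et al.

#### 1.2.3 Simultaneous Guarantees and Adaptivity

For multi-armed bandits, Marinov and Zimmert (2021) show that an adaptive adversary prevents static and switching regret from being optimal together. Qian and Wei (2026) achieve both against an oblivious adversary with deterministic losses, by paying for exploration with negative regret. Our separation has a related mechanism, but it concerns the dimension and static comparators, and it covers every intermediate degree of adaptivity.

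Randomly scheduled tests at many time scales come from non-stationary bandits (Auer et al., 2019; Wei and Luo, 2021). Dyadic windows are standard in strongly adaptive learning (Daniely et al., 2015).

## 2 Problem Setting and Notation

Let $d\ge2$ and $T\ge d^2$. The action set $\mathcal A$ is the Euclidean unit ball in $\mathbb R^d$, and the hint $h$ is a unit vector. In round $t$ the learner plays $a_t\in\mathcal A$ and observes $y_t=\langle a_t,\theta_t\rangle+\xi_t$, where $\|\theta_t\|\le1$. The noise is independent, centered and $1$-sub-Gaussian. It is standard normal in the lower bounds. The *hint-based regret* and the *regret* are
$$R_h=\mathbb E\sum_{t=1}^T\langle h-a_t,\theta_t\rangle,\qquad R=\mathbb E\max_{u\in\mathcal A}\sum_{t=1}^T\langle u-a_t,\theta_t\rangle .$$

**Adversaries.** An *$S$-look adversary* looks at the history at most $S$ times, the first time before round 1. At a look it sees everything that has happened, including the learner's past random choices. It then fixes, possibly at random, the time of its next look and all parameters $\theta_t$ until then. A look before round $t$ precedes all of the learner's random draws for that round. The learner is not told when looks occur. Thus $S=1$ gives the oblivious adversary and $S=T$ the fully adaptive one.

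**Objective.** Consider the learners that have $R_h\le G$ against every $S$-look adversary. Let $R^\star(G,S)$ be the infimum, over these learners, of the worst-case regret against $S$-look adversaries.

**Additional notation.** Put $n=d-1$. We write $x^\perp$ for the projection of $x$ onto $h^\perp$, and $P_U$ for the projection onto a subspace $U$. Define
$$\operatorname{gap}(x)=\|x\|-\langle h,x\rangle .$$
The *gap of an interval* $I$ of rounds is $\operatorname{gap}(\sum_{t\in I}\theta_t)$, which is the regret of playing $h$ throughout $I$. The *profit* of actions $(a_t)_{t\in I}$ is $\sum_{t\in I}\langle a_t-h,\theta_t\rangle$. The letters $c,C$ denote positive absolute constants, and $x_+=\max(x,0)$.

## 3 Regret Lower Bounds

An adversary who looks can withdraw an opportunity once the learner starts to use it. Ours begins with the parameter $h/2+v$ for a hidden vector $v\perp h$. At each look, it takes one gradient step against the learner's recent deviations from the hint.

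**Theorem 1.** *Let $32\le S\le T$ and $G>0$. There is a finite family of $S$-look adversaries such that every learner with $R_h\le G$ on the whole family has, on some member,*
$$R\ \ge\ 2^{-11}\min\Big\{T,\ \frac{n^2T}{G},\ n\sqrt{ST}\Big\}.$$
*These adversaries are deterministic, look at equally spaced times, observe only the actions, and keep $\theta_t$ constant between looks. The bound holds against a comparator fixed before play.*

The proof is in Appendix A. To see where the threshold comes from, let $\|v\|=\epsilon$. Learning $v$ costs about $d^2/\epsilon^2$ relative to the hint. The adversary limits the total return on this investment to about $\epsilon^2T/S$. Learning therefore pays for itself only when the hint's regret $T\epsilon^2$ exceeds $d\sqrt{ST}$.

We also need the known stochastic bounds (Lattimore and Szepesvári, 2020; Cutkosky et al., 2022). Appendix A derives them in the following form.

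**Lemma 2.** *Let $G\ge1$. A learner with $R_h\le G$ on all constant parameter sequences has $R\ge c\min\{T,\ d\sqrt T+dT/G\}$ on one of them.*

## 4 New Algorithm for Adversarial Linear Bandits with Action Hint

If the hint is bad enough, we eventually switch to a minimax algorithm that ignores it. The existence of such an algorithm is essentially known (Bartlett et al., 2008; Zimmert and Lattimore, 2022). Appendix C gives a proof for our noise model.

**Lemma 3.** *There is an algorithm, Fallback, whose regret over at most $T$ rounds is at most $F=\min\{2T,\,Cd\sqrt T\log T\}$ against every adaptive adversary.*

Evidence that the hint has been bad does not justify the switch, since the hint may become optimal immediately afterwards. We will switch only after *earning* a profit that covers $F$. Throughout, let
$$M=\lceil\log_2T\rceil+2,\qquad K=60M^3 .$$

### 4.1 Profiting from the Regret of the Hint

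A random $k$-dimensional subspace of $h^\perp$ retains about a $k/d$ fraction of the gap, and learning in it costs about $k\sqrt T$. A gap of order $d\sqrt T$ therefore pays for learning at every value of $k$. This lets us start with a very small subspace and finance each larger one from the profits of the previous one.

Algorithm 1 is one step of this process. It risks roughly its *stake* $b$ and lasts at most $\ell\le2^{M-2}$ rounds. Since $M$ copies will share the rounds, a copy only *proposes* an action $a$. It receives feedback $\tilde y$ which, given the past and $a$, satisfies
$$\mathbb E\tilde y=\langle a,\theta_t\rangle,\qquad \mathbb E\tilde y^2\le2M. \tag{1}$$

> **Algorithm 1: Bet$(b,\ell,k)$**
>
> Draw a uniformly random $k$-dimensional subspace $U\subseteq h^\perp$. Set $\mathcal Z=[0,1]\times(U\cap\mathcal A)$ and
> $$\kappa=\min\Big\{1,\frac b{k\sqrt{M\ell}}\Big\},\quad \Lambda_j=2^{j+2}\big(b+\sqrt{M\ell}\big),\quad q_j=\frac b{\Lambda_j},\quad r_j=\kappa\sqrt{q_j}.$$
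> Begin each epoch $j=0,1,\dots$ with $\hat L=0$, $\hat V=0$ and $z=(\beta,w)=(0,0)$. In every round of the epoch:
>
> 1. With probability $q_j$, propose a uniformly random unit vector $u\in U$ (a probe round). With probability $\frac12-q_j$, propose $h$ (a hint round). Otherwise propose $(1-q_j-q_0\beta)h+r_jw$.
> 2. Set $\hat\rho=\tilde y\,\mathbf 1\{\text{hint round}\}/(\frac12-q_j)$ and $\hat v=k\tilde y\,u\,\mathbf 1\{\text{probe round}\}/q_j$. Add them to $\hat L$ and $\hat V$, respectively.
> 3. Set $g=(-q_0\hat\rho,\ r_j\hat v)$ and $z\leftarrow\operatorname{Proj}_{\mathcal Z}(z+g/b)$.
> 4. If $D:=q_0(-\hat L)_++r_j\|\hat V\|\ge Kb$, stop and declare a **win**. Otherwise, if $\hat L\ge\Lambda_j$ and $\Lambda_j<\ell$, end the epoch.

All proposals lie in $\mathcal A$, because $q_j\le q_0\le\frac14$ and $(1-q_j)^2+q_j\le1$. The epochs reduce exploration as the hint accumulates reward. The coordinate $\beta$ makes a profit if the adversary later takes that reward away.

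The next two lemmas hold conditionally on the history at the start of the bet. They allow the bet to be interrupted at any stopping time.

**Lemma 4 (Profit of a Bet).** *Against every adversary, the expected profit of the proposals of Bet$(b,\ell,k)$ is at least $\frac K2\,b\,\mathbb P(\mathrm{win})-5Mb$.*

**Lemma 5 (Gap of a Bet).** *Suppose that either (i) $k=n$, or (ii) $k\ge24M$ and the parameters of all rounds that the bet may last are fixed when it starts. Then the interval on which the bet runs has expected gap at most*
$$CMK^2\,n\Big(\frac bk+\frac{kM\ell}b\Big).$$

To balance the two terms, define
$$k(b,\ell)=\min\big\{n,\ 24M+\lfloor b/\sqrt{M\ell}\rfloor\big\}.$$
For this choice, $nb/k\le b+n\sqrt{M\ell}$ and $kM\ell/b\le24M^2\ell/b+\sqrt{M\ell}$. The bound of Lemma 5 is then at most
$$\alpha\big(b+d\sqrt\ell+d\ell/b\big),\qquad\text{where }\alpha=CM^9. \tag{2}$$

### 4.2 Betting Between Looks

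Against an oblivious adversary, it suffices to run one bet at a time and double the stake after each win. A look reveals the subspace, so in general we start fresh bets on windows of every dyadic length.

Dividing the budget evenly among $S$ windows would give regret $S\cdot dT/G$. We avoid the factor $S$ by drawing heavy-tailed stakes. A few windows receive a large stake, and their winnings raise the budget for all later windows.

> **Algorithm 2: LotteryBandit$(h,T,G)$**, for $G\ge10M^2$
>
> Set $B=B_0:=G/(10M^2)$. While $B<F$, run a *level* with budget $B$, and double $B$ when the level is completed. Once $B\ge F$, run Fallback for the remaining rounds.
>
> A level starts with zero credit and runs $M$ *lanes* in parallel.
>
> 1. One lane runs Bet$(B,T,n)$.
> 2. For each $\ell\in\{1,2,4,\dots,2^{M-2}\}$, one lane divides time, from the start of the level, into consecutive *windows* of length $\ell$. At the start of a window it draws $\zeta$ uniformly from $(0,1]$, sets $b=\min\{\sqrt\ell,\ B\ell/(T\zeta)\}$, and starts Bet$(b,\ell,k(b,\ell))$. After each win it doubles $b$ and starts a new such bet in the next round. It abandons its bet at the end of the window.
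> 3. In each round, play the proposal of a uniformly random lane. That lane receives $\tilde y=My_t$, and the others receive $\tilde y=0$.
> 4. Every win adds its stake to the credit. When the credit reaches $B$, the level is completed and all bets are abandoned.

Step 3 ensures (1). The following lemmas hold conditionally on the history at the start of a level.

**Lemma 6 (Profit of a Level).** *Against every adversary, the expected profit of a level with budget $B$ is at least $10M^2\big(2B\,\mathbb P(\text{completed})-B\big)$.*

**Lemma 7 (Gap of a Level).** *Against every $S$-look adversary, the expected gap of a level is at most*
$$CM^{11}\Big(F+\min\Big\{\frac{d^2T}{B_0},\ \frac{dT}{B_0}+d\sqrt{ST}\Big\}\Big).$$

The profits telescope over the levels and the gaps add, which gives our main guarantee. The proofs are in Appendix B.

**Theorem 8 (Main Regret Bound).** *Algorithm 2 has $R_h\le G$ against every adaptive adversary. Simultaneously for all $S$, its regret against every $S$-look adversary satisfies*
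$$R\le CM^{14}\Big(d\sqrt T+\min\Big\{\frac{d^2T}G,\ \frac{dT}G+d\sqrt{ST}\Big\}\Big).$$

## 5 Trade-offs on the Pareto Frontier

**Theorem 9 (Pareto Frontier).** *For $G\ge1$ and $1\le S\le T$, let*
$$\Phi=\min\Big\{T,\ d\sqrt T+\operatorname{median}\Big(\frac{dT}G,\ d\sqrt{ST},\ \frac{d^2T}G\Big)\Big\}.$$
*Then $c\,\Phi\le R^\star(G,S)\le C\,\Phi\log^{14}T$. The upper bound is attained by a learner that does not know $S$.*

Ignoring logarithms and the cap at $T$, the frontier has four parts.

| Allowed hint-based regret | Optimal regret | Regime |
|---|---|---|
| $G\le\sqrt{T/S}$ | $dT/G$ | stochastic frontier |
| $\sqrt{T/S}\le G\le d\sqrt{T/S}$ | $d\sqrt{ST}$ | plateau |
| $d\sqrt{T/S}\le G\le d\sqrt T$ | $d^2T/G$ | fully adaptive frontier |
| $G\ge d\sqrt T$ | $d\sqrt T$ | hint can be ignored |

Across the plateau, a $d$-fold increase in hint-based regret buys nothing. At the minimax rate, the theorem answers the question from the introduction.

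**Corollary 10.**

*(a) Some learner has $R_h\le\sqrt T$ and $R=\tilde O(d\sqrt T)$ against every oblivious adversary.*

*(b) Let $\lambda\ge1$, $S=\lceil2^{25}\lambda^2\rceil$ and $T\ge Sd^2$. If a learner has $R\le\lambda d\sqrt T$ against every $S$-look adversary, then one of them forces $R_h\ge2^{-13}d\sqrt T/\lambda$.*

## 6 Conclusion

Free hints on the unit ball do not require a stationary environment. They require that the learner can exploit a discovery before the environment reacts to it. With $S$ looks this is possible, up to logarithms, exactly when the regret target exceeds $d\sqrt{ST}$, the cost of learning from scratch $S$ times.

We have not determined the correct logarithmic factors or the frontier for noiseless feedback. Another open case is an adversary that watches continuously but may revise its plan only $S$ times. Such an adversary could cancel precisely the few large bets on which our algorithm relies.

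## Appendix A. Proofs of Regret Lower Bounds

Coordinates refer to an orthonormal basis $e_1,\dots,e_n$ of $h^\perp$. Let $X=\sum_t\|a_t^\perp\|^2$. Every $a\in\mathcal A$ satisfies
$$1-\langle a,h\rangle\ge\tfrac12\big(1-\langle a,h\rangle^2\big)\ge\tfrac12\|a^\perp\|^2. \tag{3}$$

### Proof of Theorem 1

**Construction.** Let $\ell=\lceil T/S\rceil\le2T/S$, and split time into at most $S$ blocks of length $\ell$, the last possibly shorter. Set
$$\epsilon^2=\min\Big\{\frac1{16},\ \frac{n^2}{256G},\ \frac n{32\sqrt\ell}\Big\},\qquad \mathcal C=\Big[-\frac\epsilon{\sqrt n},\frac\epsilon{\sqrt n}\Big]^n\subset h^\perp .$$
Let $s_j$ be the sum of $a_t^\perp$ over block $j$. Define $w_1=0$ and $w_{j+1}=\operatorname{Proj}_{\mathcal C}(w_j+s_j/(4\ell))$. For each vertex $v$ of $\mathcal C$, adversary $v$ plays
$$\theta_t=\tfrac12h+v-w_j\qquad\text{throughout block }j .$$
Then $\|\theta_t\|^2\le\frac14+4\epsilon^2\le1$. The map from actions to $w_j$ does not depend on $v$. Write $\mathbb P_v$ for the law of the actions and rewards against adversary $v$.

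**The learner cannot finance exploration.** Lemma 12 and Cauchy–Schwarz give
$$\sum_j\langle s_j,v-w_j\rangle\le2\ell\epsilon^2+\frac1{8\ell}\sum_j\|s_j\|^2\le2\ell\epsilon^2+\frac X8 .$$
Combining this with (3), on every path,
$$\sum_t\langle h-a_t,\theta_t\rangle\ge\frac X4-\sum_j\langle s_j,v-w_j\rangle\ge\frac X8-2\ell\epsilon^2. \tag{4}$$
Hence $\mathbb E_vX\le8G+16\ell\epsilon^2$ for every $v$. By the choice of $\epsilon$,
$$\epsilon^2\,\mathbb E_vX\le\frac{n^2}{32}+\frac{n^2}{64}\le\frac{n^2}{16}.$$

**The actions reveal little about $v$.** We use Assouad's method. Let $v^i$ be $v$ with coordinate $i$ negated. Given the same history and action, the mean rewards under $v$ and $v^i$ differ by $2\epsilon|a_{ti}|/\sqrt n$. The chain rule gives
$$\sum_i\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^i})=\frac{2\epsilon^2}n\,\mathbb E_vX\le\frac n8 .$$
By Pinsker's and Jensen's inequalities, $\frac1n\sum_i\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})\le\frac14$. The coordinate $w_{ji}$ is a function of the actions with $|w_{ji}|\le\epsilon/\sqrt n$, so
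$$\tfrac12\big(\mathbb E_v[v_iw_{ji}]+\mathbb E_{v^i}[-v_iw_{ji}]\big)\le\frac{\epsilon^2}n\,\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i}).$$
Summing over $i$ and averaging over $v$ shows that, for every $j$, the average of $\mathbb E_v\langle v,w_j\rangle$ is at most $\epsilon^2/4$.

**The hint stays suboptimal.** The vector $u_v=(1-\epsilon^2)h+v$ lies in $\mathcal A$. In block $j$ it satisfies $\langle u_v-h,\theta_t\rangle=\epsilon^2/2-\langle v,w_j\rangle$. Adding (4), the expected regret to $u_v$, averaged over $v$, is at least
$$\frac{T\epsilon^2}4-2\ell\epsilon^2\ge T\epsilon^2\Big(\frac14-\frac4S\Big)\ge\frac{T\epsilon^2}8 .$$
Some $v$ attains the average. Substituting the value of $\epsilon^2$ proves the theorem. ∎

### Proof of Lemma 2

Theorem 24.2 of Lattimore and Szepesvári (2020) states that, for $d\le2T$, every learner on the unit ball has regret at least $d\sqrt T/(16\sqrt3)$ for some constant parameter with $\|\theta\|^2=d^2/(48T)$. This gives the term $d\sqrt T$, and it also covers $dT/G$ when $G>\sqrt T/32$.

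Now let $1\le G\le\sqrt T/32$ and $\epsilon^2=\frac1{16}\min\{1,n/G\}$, so that $T\epsilon^2\ge64G/n$. Under the parameter $h/2$, inequality (3) gives $\mathbb EX\le4G$. Hence some $i$ has $\mathbb E\sum_ta_{ti}^2\le4G/n$, and the event $\mathcal E=\{\sum_ta_{ti}^2\le16G/n\}$ has probability at least $3/4$.

The KL divergence from this instance to the one with $\theta=h/2+\epsilon e_i$ is at most $2\epsilon^2G/n\le1/8$. By Pinsker's inequality, $\mathcal E$ has probability at least $1/2$ under $\theta$. With $a^\star=\theta/\|\theta\|$, every $a\in\mathcal A$ satisfies
$$\langle a^\star-a,\theta\rangle\ge\tfrac14\|a^\star-a\|^2\ge\tfrac14\big(\epsilon^2/2-a_i^2\big).$$
So the regret under $\theta$ is always nonnegative, and on $\mathcal E$ it is at least $T\epsilon^2/8-4G/n\ge T\epsilon^2/16$. ∎

## Appendix B. Proofs of Regret Upper Bounds

We first record some facts about a bet. It has at most $M$ epochs, since $\Lambda_0\ge4$ and an epoch with $\Lambda_j\ge\ell$ is the last.

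Let $\rho_t=\langle h,\theta_t\rangle$. Let $L_j$ and $V_j$ be the sums of $\rho_t$ and $\theta_t^\perp$ over epoch $j$, and let $\hat L_j,\hat V_j$ be the final values of the estimates. By (1), conditionally on the past,
$$\mathbb E\hat\rho_t=\rho_t,\qquad\mathbb E\hat v_t=P_U\theta_t,\qquad\mathbb E\hat\rho_t^2\le8M,\qquad r_j^2\,\mathbb E\|\hat v_t\|^2\le2\kappa^2k^2M\le\frac{2b^2}\ell .$$
Whether a round belongs to the epoch is decided before its proposals are drawn, so optional stopping applies. We use orthogonality of martingale increments, and bound a maximum of squares by their sum. Conditionally on the start of epoch $j$, this gives
$$\mathbb E|\hat L_j-L_j|\le\Lambda_0,\qquad\mathbb E\max_t|\hat\rho_t|\le\Lambda_0, \tag{5}$$
$$r_j^2\,\mathbb E\|\hat V_j-P_UV_j\|^2\le2b^2,\qquad r_j^2\,\mathbb E\max_t\|\hat v_t\|^2\le2b^2,\qquad\mathbb E\sum_t\|g_t\|^2\le3b^2. \tag{6}$$
Here $t$ ranges over the epoch, and we used $8M\ell\le\Lambda_0^2/2$.

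### Proof of Lemma 4

Condition on the start of epoch $j$. The mean proposal in round $t$ is
$$h-\tfrac12(3q_j+q_0\beta_t)h+\tfrac12r_jw_t .$$
So twice the expected profit of the epoch equals $\mathbb E\sum_t\langle z_t,g_t\rangle-3q_j\mathbb EL_j$.

At the end of the epoch, $\max_{z\in\mathcal Z}\langle z,\sum_tg_t\rangle=D\ge0$. Since $\|z\|^2\le2$ on $\mathcal Z$, Lemma 12 and (6) give
$$\mathbb E\sum_t\langle z_t,g_t\rangle\ge\mathbb ED-b-\tfrac32b\ge Kb\,\mathbb P(\text{win in this epoch})-3b .$$

Next, $\mathbb EL_j\le2\Lambda_j$. This is immediate if $\Lambda_j\ge\ell$. Otherwise $\hat L<\Lambda_j$ before the last round of the epoch, so (5) gives $\mathbb EL_j=\mathbb E\hat L_j\le\Lambda_j+\Lambda_0$.

Thus $3q_j\mathbb EL_j\le6b$, and the expected profit of the epoch is at least $\frac K2b\,\mathbb P(\text{win in this epoch})-5b$. Sum over the at most $M$ epochs. ∎

### Proof of Lemma 5

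Let $\psi=n(b/k+kM\ell/b)$. Then $\psi\ge b$ and $\psi\ge2\sqrt{M\ell}$, so $\Lambda_0\le6\psi$. Also $nb/(k\kappa^2)\le\psi$.

**The component along the hint.** Let $J$ be the last epoch. Put $E_j=|\hat L_j-L_j|+\max_t|\hat\rho_t|$, with the maximum taken over epoch $j$. For $j<J$ we have $L_j\ge\Lambda_j-E_j$. Before the last round of epoch $J$ we have $D<Kb$, hence $\hat L>-K\Lambda_0$. It follows that $L_J\ge-K\Lambda_0-E_J$. Since $\sum_{j<J}\Lambda_j=\Lambda_J-\Lambda_0$ and $\sum_{j\le J}\Lambda_j/2\le\Lambda_J$,
$$\sum_{j\le J}L_j\ge\sum_{j\le J}\frac{\Lambda_j}2-(K+1)\Lambda_0-\sum_{j\le J}E_j .$$
Apply parts (b), (a) and (c) of Lemma 11 in turn. The gap of the bet is at most
$$\sum_{j\le J}\frac{\|V_j\|^2}{\Lambda_j}+2(K+1)\Lambda_0+2\sum_{j\le J}E_j. \tag{7}$$
By (5), the last two terms have total expectation at most $C(K+M)\psi$.

**The orthogonal component.** Call $U$ *good* if $\|V\|^2\le\frac{2n}k\|P_UV\|^2$ whenever $V$ is the sum of $\theta_t^\perp$ over an interval of rounds that the bet may last. If $k=n$, then $U$ is always good. Otherwise these at most $\ell^2$ vectors are fixed before $U$ is drawn. By Lemma 13, $U$ then fails to be good with probability at most $\ell^2e^{-24M/11}\le1/\ell$. The gap never exceeds $2\ell$, so failure contributes at most $2\le\psi$ to its expectation.

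Before the last round of epoch $j$ we have $r_j\|\hat V\|<Kb$. Therefore
$$r_j\|P_UV_j\|\le Kb+r_j\max_t\|\hat v_t\|+r_j\|\hat V_j-P_UV_j\| .$$
By (6), conditionally on the start of the epoch, $r_j^2\,\mathbb E\|P_UV_j\|^2\le3(K^2+4)b^2\le4K^2b^2$. Since $r_j^2\Lambda_j=\kappa^2b$, for good $U$ we obtain
$$\mathbb E\,\frac{\|V_j\|^2}{\Lambda_j}\le\frac{2n}k\cdot\frac{4K^2b}{\kappa^2}\le8K^2\psi .$$
Summing over the at most $M$ epochs in (7) completes the proof. ∎

### Proof of Lemma 6

Let $W$ be the final credit of the level. For a window of length $\ell$, put $x=B\ell/T$. Since $B\ge1$, we have $\sqrt\ell/x\le T$. The expected opening stake of the window is therefore
$$\mathbb E\min\{\sqrt\ell,\ x/\zeta\}\le x(1+\ln T)\le Mx .$$
A lane starts at most $2T/\ell$ windows. Including the stake $B$ of the first lane, the opening stakes thus have expected total at most $2M^2B$. Every other stake is twice a stake just won, so the other stakes total at most $2W$.

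The expected profit of the actions played is $1/M$ times that of all proposals. Applying Lemma 4 at the start of each bet, it is at least
$$\frac1M\Big(\frac K2\,\mathbb EW-5M\big(2M^2B+2\,\mathbb EW\big)\Big)\ge20M^2\,\mathbb EW-10M^2B .$$
Finally, $W\ge B$ when the level is completed. ∎

### Proof of Lemma 7

The bet in the first lane runs for exactly the duration of the level. By Lemma 5(i), the expected gap of the level is at most
$$CMK^2(B+n^2MT/B)\le CM^8(F+d^2T/B_0).$$
It remains to prove the bound $CM^{11}H$, where
$$H=F+dT/B_0+d\sqrt{ST}.$$
Put $Q=dT/B$, and note that $B\le H$ and $Q\le H$.

**Step 1: Windows between looks.** The looks cut the rounds from the start of the level to $T$ into at most $S$ segments. Partition each segment into the maximal windows of this level that it contains. There are at most two of each length, so at most $2MS$ windows are selected in total. Whether a window is selected, and all its parameters if it is, are determined before its $\zeta$ is drawn. We consider only the selected windows that start while the level is running.

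For such a window $I$, let $\Gamma_I$ be the gap of the part of $I$ that lies in the level. Let $Y_I=B$ if the level is completed during $I$. Otherwise let $Y_I$ be the credit earned during $I$ by the lane to which $I$ belongs. The windows are disjoint, so
$$0\le Y_I\le B,\qquad\sum_IY_I\le2B. \tag{8}$$
By subadditivity, the gap of the level is at most $\sum_I\Gamma_I$.

**Step 2: One window.** Fix $I$, of length $\ell$. Condition on the history just before its $\zeta$ is drawn, and write $m(\zeta)=\mathbb E[Y_I\mid\zeta]$.

The stakes used in $I$ are $b_0,2b_0,4b_0,\dots$, where $\min\{1,B/T\}\le b_0\le\sqrt\ell$. All but the last were won without completing the level. Since $B/b_0\le2T\le2^{M-1}$, there are at most $M$ bets. Their stakes $b$ satisfy
$$\sum b\le\sqrt\ell+2Y_I,\qquad\sum\frac{d\ell}b\le\frac{2d\ell}{b_0}\le2d\sqrt\ell+2\zeta Q .$$

Let $I'$ be any fixed prefix of $I$, and let $\Gamma'$ be the gap of the part of $I'$ that lies in the level. Apply (2) to each bet, interrupted at the end of $I'$. With $\alpha'=(M+3)\alpha$, subadditivity gives
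$$\mathbb E[\Gamma'\mid\zeta]\le\alpha'\big(d\sqrt\ell+\zeta Q+m(\zeta)\big). \tag{9}$$
Taking $I'=I$ shows that $\mathbb E\Gamma_I\le3\alpha'H$.

Let $\Delta$ be the largest gap of a prefix of $I$, which is deterministic under our conditioning. Set $x=\min\{\Delta/(4\alpha'),\,H\}$. Since also $\Gamma_I\le\Delta$,
$$\mathbb E\Gamma_I\le4\alpha'x. \tag{10}$$

**Step 3: A large gap produces credit.** We claim that
$$x\le d\sqrt\ell+\frac{dT}H+\frac{5H}{2B}\,\mathbb EY_I. \tag{11}$$
We may assume $x>\max\{d\sqrt\ell,\,dT/H\}$. Choose $I'$ to be a prefix with gap $\Delta$. Then $\Gamma'=\Delta$ unless $Y_I=B$, so $\Gamma'\ge4\alpha'x(1-Y_I/B)$ always. For $\zeta\le x/Q$, inequality (9) now gives $4x(1-m(\zeta)/B)\le2x+m(\zeta)$. Hence
$$m(\zeta)\ge\frac2{1/x+4/B}\ge\frac25\min\{x,B\}.$$
Integrating over $\zeta$,
$$\mathbb EY_I\ge\frac25\min\Big\{1,\frac xQ\Big\}\min\{x,B\}=\frac25\min\Big\{x,\ B,\ \frac{xB}Q,\ \frac{x^2B}{dT}\Big\}.$$
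Each of the four terms is at least $xB/H$, because $B\le H$, $x\le H$, $Q\le H$ and $x\ge dT/H$, respectively. This proves (11).

**Step 4: Summation.** There are at most $2MS$ selected windows, and their lengths total at most $T$. By (8), (10), (11) and Cauchy–Schwarz,
$$\mathbb E\sum_I\Gamma_I\le4\alpha'\Big(d\sqrt{2MST}+\frac{2MS\,dT}H+5H\Big)\le C\alpha'MH .$$
The last step uses $H\ge d\sqrt{ST}$, which also gives $SdT/H\le H$. Since $\alpha'\le CM^{10}$, the lemma follows. ∎

### Proof of Theorem 8

If $B_0\ge F$, only Fallback is run, and $R_h\le R\le F\le G$. So assume $B_0<F$. Let $B_i=2^iB_0$, and let $i^\star$ be the first index with $B_{i^\star}\ge F$. Since $B_0\ge1$ and $F\le2T$, we have $i^\star\le M$.

**Hint-based regret.** For $i<i^\star$, let $p_i$ be the probability that the level with budget $B_i$ starts. Let $p_{i^\star}$ be the probability that Fallback starts. By Lemma 6, the total profit $\Pi$ of all levels satisfies
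$$\mathbb E\Pi\ge10M^2\sum_{i<i^\star}(B_{i+1}p_{i+1}-B_ip_i)\ge Fp_{i^\star}-G .$$
Fallback loses at most $Fp_{i^\star}$ to the hint in expectation. Hence $R_h\le G$.

**Regret.** The regret before Fallback starts equals the gap of those rounds minus $\Pi$. By subadditivity,
$$R\le\mathbb E\sum_{\text{levels}}(\text{gap of the level})+G+F .$$
Apply Lemma 7 to the at most $M$ levels. The stated bound follows from $B_0=G/(10M^2)$, $G\le10M^2F$ and $F\le CMd\sqrt T$. ∎

### Proofs of Theorem 9 and Corollary 10

The median in $\Phi$ can be written in two ways:
$$\max\Big\{\frac{dT}G,\ \min\Big\{d\sqrt{ST},\frac{d^2T}G\Big\}\Big\}=\min\Big\{\frac{d^2T}G,\ \max\Big\{\frac{dT}G,d\sqrt{ST}\Big\}\Big\}.$$
For $S\ge32$, the lower bound follows from the first form, Theorem 1 and Lemma 2. For $S<32$, Lemma 2 alone suffices.

For $G\ge10M^2$, the upper bound follows from the second form, Theorem 8 and the trivial bound $R\le2T$. For $G<10M^2$ we have $\Phi\ge T/(10M^2)$, so always playing $h$ suffices. This proves Theorem 9.

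Corollary 10(a) is the case $S=1$, $G=\sqrt T$. For (b), let $G>0$ be any upper bound on $R_h$ over the family in Theorem 1. Since $n\ge d/2$, both $2^{-11}T$ and $2^{-11}n\sqrt{ST}$ exceed $\lambda d\sqrt T$. Theorem 1 therefore forces $2^{-13}d^2T/G\le\lambda d\sqrt T$. The family is finite, so the claim follows. ∎

## Appendix C. Auxiliary Technical Lemmas

**Lemma 11.** *Let $V\perp h$.*

*(a) The function $\operatorname{gap}$ is subadditive, and $0\le\operatorname{gap}(x)\le2\|x\|$.*

*(b) If $L\ge L'-e$ with $e\ge0$, then $\operatorname{gap}(Lh+V)\le\operatorname{gap}(L'h+V)+2e$.*

*(c) If $L>0$, then $\operatorname{gap}(Lh+V)\le\|V\|^2/(2L)$.*

*Proof.* Part (a) follows from the triangle and Cauchy–Schwarz inequalities. Part (b) follows from (a) and $\operatorname{gap}(sh)=2(-s)_+$. Part (c) is the inequality $\sqrt{L^2+\|V\|^2}\le L+\|V\|^2/(2L)$. ∎

**Lemma 12** (Zinkevich, 2003). *Let $\mathcal Z$ be a closed convex set containing $0$. Let $\eta>0$, $z_1=0$ and $z_{t+1}=\operatorname{Proj}_{\mathcal Z}(z_t+\eta g_t)$. For every finite sequence $(g_t)$ and every $z\in\mathcal Z$,*
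$$\sum_t\langle z-z_t,g_t\rangle\le\frac{\|z\|^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2 .$$

**Lemma 13** (Dasgupta and Gupta, 2003, Lemma 2.2). *Let $U$ be a uniformly random $k$-dimensional subspace of $\mathbb R^n$, where $k<n$. For every fixed $x$,*
$$\mathbb P\Big(\|P_Ux\|^2<\frac k{2n}\|x\|^2\Big)\le\exp\Big(\frac k2\Big(\frac12-\ln2\Big)\Big)\le e^{-k/11}.$$

### Proof of Lemma 3

We use exponential weights with a variance bonus, as in Bartlett et al. (2008). Let $\mathcal X\subset\mathcal A$ be a $1/T$-net with $|\mathcal X|\le(3T)^d$. Set $\eta=1/(4\sqrt T)$ and $\gamma=2\eta d\le\frac12$. Write $\mathbb E_t$ for expectation given the past and $\theta_t$.

In round $t$, with probability $\gamma$ play a uniformly random signed coordinate vector of $\mathbb R^d$. Otherwise sample from $p_t(x)\propto\exp(\sum_{s<t}f_s(x))$ on $\mathcal X$, where
$$\Sigma_t=\mathbb E_t[a_ta_t^\top]\succeq2\eta I,\qquad\sigma_t(x)=x^\top\Sigma_t^{-1}x,\qquad f_t(x)=\eta y_t\,x^\top\Sigma_t^{-1}a_t+2\eta^2\sigma_t(x).$$

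Let $\omega=\eta\,x^\top\Sigma_t^{-1}a_t\in[-\frac12,\frac12]$ and $\mu=\langle a_t,\theta_t\rangle$. By sub-Gaussianity and the inequality $e^s\le1+s+\frac34s^2$ for $s\le1$,
$$\mathbb E_te^{\pm\omega y_t}\le\mathbb E_te^{\pm\omega\mu+\omega^2/2}\le\mathbb E_t[1\pm\omega\mu+2\omega^2]\le\exp\big(\pm\eta\langle x,\theta_t\rangle+2\eta^2\sigma_t(x)\big). \tag{12}$$

With the minus sign, (12) shows that $\exp\sum_{s\le t}(\eta\langle x,\theta_s\rangle-f_s(x))$ is a supermartingale. By Jensen's inequality,
$$\mathbb E\max_{x\in\mathcal X}\sum_t\big(\eta\langle x,\theta_t\rangle-f_t(x)\big)\le\ln|\mathcal X| .$$

Telescoping the weights gives
$$\max_{x\in\mathcal X}\sum_tf_t(x)\le\ln|\mathcal X|+\sum_t\ln\sum_xp_t(x)e^{f_t(x)} .$$
We have $|\eta\langle x,\theta_t\rangle+4\eta^2\sigma_t(x)|\le3\eta\le1$, $\sum_xp_t(x)\sigma_t(x)\le2d$, and $\sum_xp_t(x)\langle x,\theta_t\rangle\le\mathbb E_t\mu+\gamma$. So (12) with the plus sign yields
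$$\mathbb E_t\ln\sum_xp_t(x)e^{f_t(x)}\le\eta(\mathbb E_t\mu+\gamma)+\eta^2(8d+9).$$

Combining the last three displays and adding the discretization error, the regret is at most
$$1+\frac{2\ln|\mathcal X|}\eta+\gamma T+\eta T(8d+9)\le Cd\sqrt T\log T .$$
It is also trivially at most $2T$. ∎
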